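# Completeness of logics for nested conditional strategic reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic CSR of Goranko and Ju has three operators, each relating the goals of two coalitions. Li and Ju axiomatized two fragments of the logic of one of these operators. We study operators with any number of quantifier alternations and any number of conditions. The agents choose actions under a quantifier prefix, and the resulting profile is checked against a list of assumptions and goals. Each item says that the actions of some coalition guarantee a formula. We call the list *nested* if, whenever an assumption and a goal concern overlapping coalitions, the earlier coalition is included in the later one.

Over concurrent game models with finitely many agents, we give a sound and complete axiomatization for every set of nested operators, with unrestricted negation. We also prove the finite model property and a PSPACE upper bound. This covers CSR and Group Protecting Coalition Logic. Nestedness is the exact boundary of decidability in the following sense. With at least three agents, a language generated by finitely many list schemes, with all prefixes and all choices of coalitions allowed, is decidable if and only if all its schemes are nested.

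## 1 Introduction

### 1.1 Logics for conditional strategic reasoning

Coalition Logic [Pau02] and Alternating-time Temporal Logic [AHK02] describe what a coalition can achieve whatever the other agents do. Goranko and Ju [GJ19, GJ22] introduced a logic, here called CSR, in which the ability of one coalition is conditional on another coalition pursuing its own goal.

Write $[C]\phi$ for "the actions chosen by the members of $C$ guarantee $\phi$", and let $\exists C$ and $\forall C$ quantify over the joint actions of $C$. With $B'=B\setminus A$, the three operators of CSR are:

- cooperative: $\exists A\,\exists B'\,([A]\phi\wedge[A\cup B]\psi)$;
- type $\beta$: $\forall A\,\exists B'\,([A]\phi\to[A\cup B]\psi)$;
- type $\alpha$: $\exists B'\,\forall A\,([A]\phi\to[A\cup B]\psi)$.

Li and Ju [LJ24] call the logic of the first operator CCSR. They axiomatize its ability fragment and its liability fragment, in which negation applies only to atoms and only the operator, or only its dual, is present. They leave the completeness of CCSR and CSR open.

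Conditional reasoning need not stop at two coalitions.

**Example 1.** However a supplier $a$ acts to guarantee delivery ($p$), a buyer $b$ can respond so that two things hold. First, $a$ and $b$ together guarantee payment ($q$). Second, for every action of an inspector $c$ that by itself guarantees an audit ($r$), a carrier $d$ can act so that the four actions guarantee approval ($s$). In symbols:
$$\forall a\,\exists b\,\forall c\,\exists d\,\big([a]p\to([ab]q\wedge([c]r\to[abcd]s))\big).$$

We call the conditions to the left of an arrow *assumptions* and the others *goals*. In Example 1, whenever an assumption and a goal overlap, the earlier coalition is included in the later one. We call such operators *nested*. The operator $\forall a\,\forall b\,([ab]p\to[a]q)$ is not nested.

**Some related work.** The operator of Group Protecting Coalition Logic [GE18] is $\exists\mathrm{AG}\,([C_1]\phi_1\wedge\dots\wedge[C_k]\phi_k)$, where AG is the set of all agents. Enqvist and Goranko [EG22] axiomatize a temporal extension of it. One-Goal Strategy Logic [MMPV17] allows arbitrary prefixes before a single goal, and is decidable. Acar, Benerecetti and Mogavero [ABM19] decide a flat fragment of Strategy Logic with conjunctions of goals. The operators studied here combine arbitrary prefixes with arbitrarily many alternations between assumptions and goals.

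### 1.2 Our work

We prove two results. Throughout, the set of agents is finite and nonempty.

**Theorem A.** *Let $\Lambda$ be any set of nested operators, and consider the language built from $\Lambda$ and the Boolean connectives.*

1. *The system of Definition 7 is sound and complete.*
2. *Every satisfiable formula has a finite model.*
3. *Satisfiability is in PSPACE, even if the set of agents is part of the input.*
4. *If $\Lambda$ is finite and contains the universal operators of Section 6.2, then finitely many rule schemes suffice.*

Items 1–3 apply in particular to the whole of CCSR and CSR.

For the converse we use *schemes*. A scheme is a list of assumptions and goals whose coalitions are left as parameters. Its instances are obtained by choosing the coalitions and a prefix (Definition 8).

**Theorem B.** *Suppose there are at least three agents, and let $\Lambda$ consist of all instances of a finite nonempty set of schemes. If all the schemes are nested, satisfiability is PSPACE-complete. Otherwise it is undecidable, already for formulas of modal depth one, and the finite model property fails.*

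With at most two agents, satisfiability is always decidable (Proposition 1).

The main new step is a localization lemma. In a nested operator, a goal may be preceded by assumptions about agents outside its coalition. We show that, after a case distinction expressible in the language, one strategy makes all goals independent of such assumptions.

Several other ingredients come from earlier work.

- The induction through validity-reduction and derivability-reduction conditions follows [LJ24], which builds on [GD06]. So does the selection of outcomes by a sum modulo $n$.
- Reducing completeness and complexity to one modal step is standard in coalgebraic logic [SP09].
- Acyclic dependencies between quantifiers, and the use of one bit per cycle to keep action sets finite, are adapted from [MMPV17].
- Theorem B rests on a theorem of Maddux [Mad80]. Herzig and Schwarzentruber [HS08] used the same source of undecidability for group STIT logic.

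Section 2 defines models and languages, and Section 3 outlines the proof. Section 4 proves the localization lemma and a realization theorem. Section 5 proves completeness. Section 6 treats complexity and finite axiomatization, Section 7 proves undecidability, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Concurrent game models

Fix a finite nonempty set AG of agents and a countably infinite set of atoms. A *coalition* is a subset of AG.

A *concurrent game model* has a nonempty set of states. At each state it specifies:

- the set of true atoms;
- a nonempty set of actions for each agent;
- an *outcome* state for each *profile*, that is, for each choice of one action per agent.

These are the models of [LJ24] in different notation. A model is *finite* if it has finitely many states and actions.

At a given state, a profile $\sigma$ *passes the test* $[C]\phi$ if $\phi$ holds at the outcome of every profile that agrees with $\sigma$ on $C$. Otherwise it *fails* the test. This depends only on the restriction $\sigma|_C$. Every profile passes $[C]\top$ and fails $[C]\bot$. A profile passes $[\mathrm{AG}]\phi$ exactly when its outcome satisfies $\phi$.

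### 2.2 Conditional operators and their logics

**Definition 1 (Conditional operators).** A *prefix* lists every agent once and marks it as existential or universal. A *list* is a sequence $(o_1,C_1),\dots,(o_k,C_k)$, where each $C_i$ is a coalition, $o_i\in\{\exists,\forall\}$, and $o_k=\exists$. The index $i$ is a *goal* if $o_i=\exists$, and an *assumption* otherwise. A *conditional operator* is a prefix together with a list.

The list, and the operator, are *nested* if
$$j<i\ \text{ and }\ o_j\neq o_i\quad\text{imply}\quad C_j\subseteq C_i\ \text{ or }\ C_j\cap C_i=\emptyset .$$

**Definition 2 (Language and semantics).** For a set $\Lambda$ of conditional operators, the language $\Phi_\Lambda$ is given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid O(\phi_1,\dots,\phi_k),$$
where $O\in\Lambda$ has a list of length $k$.

The truth of $O(\phi_1,\dots,\phi_k)$ at a state is defined by a game. Actions are chosen in the order of the prefix, with perfect information. Eve chooses for the existential agents and Adam for the universal ones. The resulting profile is checked against the tests $[C_1]\phi_1,\dots,[C_k]\phi_k$ in this order. Eve *owns* the goals and Adam owns the assumptions. The owner of the first failing test loses, and Eve wins if no test fails. The formula is true if Eve has a winning strategy.

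This is the reading used in the introduction, where agents that occur in no test were omitted from the prefix. The operators of CSR and of Group Protecting Coalition Logic are nested. We write $\Box\phi$ for an operator whose only test is the goal $[\emptyset]\phi$. Validity, satisfiability and modal depth are defined as usual.

A *modal literal* is a formula $O(\phi_1,\dots,\phi_k)$ or its negation. Each modal literal has a *specification*, consisting of a prefix and a sequence of tests with owners.

- For $O(\phi_1,\dots,\phi_k)$, it is the one in Definition 2.
- For its negation, exchange $\exists$ and $\forall$ in the prefix and the list, and append the goal $[\mathrm{AG}]\bot$.

Games of finite length are determined. Hence a modal literal is true exactly when Eve wins the game of its specification. A specification ends with a goal, and it is nested if $O$ is. The formulas in its tests are its *arguments*.

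## 3 Our proof strategy

In Sections 4–6, $\Lambda$ is a set of nested operators.

We first split each modal literal into *cases*, and replace each case by *clauses* that mention only the actions of one coalition each. A *pattern* then describes how strategies for several cases can be played in a single profile. Each pattern forces certain formulas of lower modal depth to hold at the outcome.

If these formulas are unsatisfiable for some pattern, an inference rule refutes the cases. If they are satisfiable for every pattern, we build a model. This gives a downward validity lemma and an upward derivability lemma. Completeness follows by induction on modal depth.

## 4 Clauses, patterns and their realization

### 4.1 Cases and the localization lemma

Let $\ell$ be a modal literal whose specification has tests $[C_i]\phi_i$. For a goal $i$, let $\ell^i$ be $\ell$ with the argument $\phi_i$ replaced by $\bot$. For the appended goal of a negative literal, $\ell^i$ is $\ell$ itself. Thus $\ell^i$ says that Eve can force the first failing test to be an assumption before $i$. Put $\ell^\infty=\ell$.

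**Definition 3 (Cases and clauses).** A *case* of $\ell$ is a pair $\gamma=(\ell,t)$, where $t$ is a goal or $t=\infty$. Its formula is
$$\widehat\gamma=\ell^t\wedge\bigwedge\{\neg\ell^i\mid i\text{ is a goal and }i<t\}.$$
A *clause* $c$ has a coalition $C_c$, a formula $\phi_c$ and a set of assumptions called its *body*. The clauses of $\gamma$ are:

- for each goal $i<t$, the clause with coalition $C_i$, formula $\phi_i$, and body $\{j<i\mid j\text{ is an assumption and }C_j\subseteq C_i\}$;
- if $t\ne\infty$, the *final clause*, with coalition AG, formula $\bot$, and all assumptions before $t$ as its body.

A profile *satisfies* $c$ if it fails a test in the body or passes $[C_c]\phi_c$.

Whether a profile satisfies $c$ depends only on the actions of $C_c$. Also, the formula
$$\ell\to\bigvee\{\widehat\gamma\mid\gamma\text{ is a case of }\ell\}\tag{1}$$
is a propositional tautology: take the least $t$ for which $\ell^t$ is true.

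**Example 2.** Consider $\forall a\,\forall c\,\exists b\,([a]p\to([c]r\to([ab]q\wedge[bc]s)))$. Its case $\infty$ has the clauses $[a]p\to[ab]q$ and $[c]r\to[bc]s$. The second clause must be satisfied even when $a$ fails its assumption. This may be impossible if no action of $a$ guarantees $p$, but then a different case applies.

**Lemma 1 (Localization).** *Let $\gamma=(\ell,t)$ be a case, and fix a state.*

(a) *If Eve has a strategy all of whose plays satisfy all clauses of $\gamma$, then $\ell$ is true.*

(b) *If $\widehat\gamma$ is true, then Eve has such a strategy.*

*Proof.* (a) Suppose that the first failing test in such a play is a goal $i$. If $i<t$, the clause of $i$ is violated. If $i\ge t$, the final clause is violated. So Eve wins every such play.

(b) **Step 1: pruning the game.** Let $T$ be a nonempty set of profiles. A position is *legal in $T$* if it is an initial segment of a member of $T$. A move is legal if it leads to a legal position. To play in $T$ means that both players make only legal moves.

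Let $T_0$ be the set of all profiles. Go through the tests $j=1,2,\dots$ that come before $t$. If the owner of $j$ cannot force, in $T_{j-1}$, that $j$ is passed, the construction *stops at $j$*. Otherwise, let $T_j$ consist of those members of $T_{j-1}$ all of whose initial segments are positions from which the owner can force this. The following facts are immediate.

(i) Every member of $T_j$ passes the tests $1,\dots,j$.

(ii) At a position legal in $T_j$, every move of the owner's opponent that is legal in $T_{j-1}$ is legal in $T_j$.

(iii) Suppose that, at such a position, the owner makes a move that is legal in $T_{j-1}$ but not in $T_j$. Then the opponent can force, in $T_{j-1}$, that $j$ fails.

They have the following consequence.

(iv) Every strategy of either player in $T_m$ yields a strategy in $T_0$ with this property: each play is either a play of the given strategy, or its first failing test has index at most $m$ and belongs to the other player.

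To see this, pass from $T_j$ to $T_{j-1}$ for $j=m,\dots,1$. If the player owns $j$, the strategy needs no change, by (ii). Otherwise the player follows it until the other player leaves $T_j$, and then uses (iii). By (i), $j$ is then the first failing test.

**Step 2: a strategy in the last set.** The construction cannot stop at a goal $j$. Otherwise Adam could force $j$ to fail in $T_{j-1}$, and by (iv) $\ell^t$ would be false.

Suppose it stops at an assumption $j$. Put $m=j-1$, and let $e$ be a strategy of Eve in $T_m$ that forces $j$ to fail. By (iv), $\ell^i$ is true for the first goal $i$ after $j$. Since $\widehat\gamma$ is true, $i=t$. So all goals before $t$ have index at most $m$. By (i) and the failure of $j$, every play of $e$ satisfies all clauses.

Suppose it does not stop, and let $T_m$ be the last set. If $t\neq\infty$, applying (iv) to any strategy of Adam in $T_m$ shows that $\ell^t$ is false. So $t=\infty$. By (i), the plays of any strategy $e$ of Eve in $T_m$ satisfy all clauses.

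It remains to turn a strategy $e$ in $T_j$ whose plays satisfy all clauses into such a strategy in $T_{j-1}$. If $j$ is a goal, $e$ itself works, by (ii). If $C_j=\emptyset$, then $T_j=T_{j-1}$. So let $j$ be an assumption with $C_j\ne\emptyset$.

**Step 3: isolating a coalition.** Call two assumptions $h,h'\le j$ adjacent if $C_h\cap C_{h'}\neq\emptyset$. Let $F$ be the connected component of $j$, and put $U=\bigcup_{h\in F}C_h$. We claim:

(v) For every test $h\le j$, either $C_h\subseteq U$ or $C_h\cap U=\emptyset$.

(vi) For every goal $i>j$, either $U\subseteq C_i$ or $U\cap C_i=\emptyset$.

For assumptions, (v) holds by the definition of $F$. Let $h<j$ be a goal such that $C_h$ meets $U$. Suppose that every member of $F$ whose coalition meets $C_h$ comes before $h$. By nestedness, these coalitions are included in $C_h$. By connectedness, the coalitions of all members of $F$ then meet $C_h$. This is impossible, because $j\in F$ and $j>h$. So $C_h$ meets $C_{h'}$ for some $h'\in F$ with $h'>h$. Nestedness gives $C_h\subseteq C_{h'}\subseteq U$.

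For (vi), the coalition of each member of $F$ is included in $C_i$ or disjoint from it. By connectedness, the same alternative holds for all members.

By (v) and induction on $h\le j$, we have $T_h=X_h\times Y_h$. Here $X_h$ is a set of joint actions of $U$, and $Y_h$ is a set of joint actions of the other agents. Indeed, suppose $C_h\subseteq U$. Moves outside $U$ then affect neither test $h$ nor the legality of moves inside $U$. So the pruning for $h$ takes place in $X_{h-1}$ and leaves $Y_{h-1}$ unchanged. The other alternative is symmetric. In particular, $Y_j=Y_{j-1}$.

**Step 4: the strategy in $T_{j-1}$.** Eve follows $e$ as long as the position is legal in $T_j$. Suppose that Adam leaves $T_j$. He does so by a move of an agent in $U$. From then on, Eve plays on $U$ a strategy in $X_{j-1}$ that makes test $j$ fail. It exists by (iii).

For the agents outside $U$, she consults an imaginary play of $e$ in $T_j$. It agrees with the real play until just before Adam's move out of $T_j$. From there on:

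- Adam's imaginary moves inside $U$ are arbitrary legal moves;
- his imaginary moves outside $U$ are copied from the real play;
- Eve's imaginary moves are given by $e$, and those outside $U$ are copied to the real play.

All these moves are legal, since $Y_j=Y_{j-1}$.

The real play lies in $T_{j-1}$, so it passes every goal before $j$. It fails $j$, so it satisfies the final clause, if there is one, and the clause of every goal $i>j$ with $U\subseteq C_i$. By (vi), each remaining clause has a coalition disjoint from $U$. On that coalition the real and imaginary plays agree, and the imaginary play satisfies the clause. ∎

### 4.2 Patterns and chains

Let $\Gamma$ be a finite set of cases. The *prefix of a case* is the prefix in the specification of its literal. Let $E_\gamma$ be the set of existential agents in the prefix of $\gamma$. Clauses of different cases are regarded as distinct.

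**Definition 4 (Patterns).** A *pattern* $\pi$ over $\Gamma$ labels some agents $x$ with a case $\lambda(x)\in\Gamma$ such that $x\in E_{\lambda(x)}$. It gives each labelled agent $x$ a set $R(x)$ of agents that precede $x$ in the prefix of $\lambda(x)$. Two conditions must hold.

(P1) The relation $y\in R(x)$ has no cycle.

(P2) If $y\in R(x)\cap E_{\lambda(x)}$, then $\lambda(y)=\lambda(x)$, and $R(y)$ consists of the members of $R(x)$ that precede $y$ in that prefix.

For a coalition $D$, the pattern $\pi|D$ keeps the labels of the agents in $D$ and replaces each $R(x)$ by $R(x)\cap D$.

A clause $c$ of $\gamma$ is *active* in $\pi$ if one of the following holds:

- $C_c\cap E_\gamma=\emptyset$;
- the last member $x$ of $C_c\cap E_\gamma$ has label $\gamma$, and $R(x)$ contains every member of $C_c$ that precedes $x$.

Informally, $x$ follows Eve's strategy for $\lambda(x)$ and responds to the actual actions of the agents in $R(x)$. Note that $(\pi|D)|C=\pi|(D\cap C)$. A clause active in $\pi|D$ is active in $\pi$. Whether $c$ is active in $\pi$ depends only on $\pi|C_c$.

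The *side assumptions* of a clause $c$ are the members $j$ of its body with $C_j\neq\mathrm{AG}$. The *head* of $c$ is
$$\chi_c=\bigwedge\{\phi_j\mid j\text{ is in the body of }c\text{ and }C_j=\mathrm{AG}\}\to\phi_c .$$
Since $[\mathrm{AG}]\phi$ is a statement about the outcome, we have:

**Fact 1.** *If a profile satisfies $c$ and passes its side assumptions, then its outcome satisfies $\chi_c$.*

**Definition 5 (Chains).** A *chain* for $\pi$ is a sequence of distinct pairs $(c_1,D_1),\dots,(c_p,D_p)$ such that each clause $c_q$ is active in $\pi|D_q$. Its *premises* are the following formulas:

- for each $q$ and each side assumption $j$ of $c_q$, the formula
$$\bigwedge\{\chi_{c_u}\mid u<q\text{ and }D_u\subseteq D_q\cap C_j\}\to\phi_j;$$
- the formula $\neg(\chi_{c_1}\wedge\dots\wedge\chi_{c_p})$.

All premises are Boolean combinations of arguments.

**Definition 6 (Closure).** Put $\mathrm{Cl}_0(\pi)=\emptyset$. Let $\mathrm{Cl}_{n+1}(\pi)$ be the set of clauses $c$ active in $\pi$ such that, for every side assumption $j$ of $c$,
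$$\models\bigwedge\{\chi_{c'}\mid c'\in\mathrm{Cl}_n(\pi|C_j)\}\to\phi_j .$$
Put $\mathrm{Cl}(\pi)=\bigcup_n\mathrm{Cl}_n(\pi)$ and $H(\pi)=\bigwedge\{\chi_c\mid c\in\mathrm{Cl}(\pi)\}$.

The stages increase with $n$, and they stabilize because there are finitely many patterns and clauses.

**Lemma 2.**

(a) $\mathrm{Cl}(\pi|D)\subseteq\mathrm{Cl}(\pi)$.

(b) *If $c$ is active in $\pi$ and $\models H(\pi|C_j)\to\phi_j$ for all its side assumptions $j$, then $c\in\mathrm{Cl}(\pi)$.*

(c) *If $H(\pi)$ is unsatisfiable, then some chain for $\pi$ has only valid premises.*

*Proof.* For (a), show $\mathrm{Cl}_n(\pi|D)\subseteq\mathrm{Cl}_n(\pi)$ for all $\pi$ by induction on $n$, using $(\pi|D)|C_j=(\pi|C_j)|D$. Part (b) holds because the stages stabilize.

For (c), order the coalitions so that each comes after its proper subsets. For each $D$ in turn, list the pairs $(c,D)$ with $c\in\mathrm{Cl}(\pi|D)$, in the order of the stages at which they appear. We call this the *canonical chain*. By Definition 6 it has the following property:

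($*$) For each pair $(c,D)$ and each side assumption $j$ of $c$, the heads of the earlier pairs with coalition $D\cap C_j$ jointly imply $\phi_j$.

So the premises of the first kind are valid. The pairs with $D=\mathrm{AG}$ contribute all conjuncts of $H(\pi)$, so the last premise is valid too. ∎

### 4.3 Realization

**Theorem 1 (Realization).** *Suppose that $H(\pi)$ is satisfiable for every pattern $\pi$ over $\Gamma$, and let $V$ be a set of atoms. Then there is a state whose true atoms are those in $V$ and which satisfies $\ell$ for every $(\ell,t)\in\Gamma$. The model can be chosen finite if every satisfiable Boolean combination of the arguments has a finite model.*

*Proof.* Let $W$ be the finite set of truth assignments to the arguments that are realized at some state of some model. For each $w\in W$, choose a model and a state realizing $w$, with the model finite if possible. Take the disjoint union of these models, which preserves truth, and identify $w$ with its chosen state. Add a new state $s$ whose true atoms are those in $V$. We define the game at $s$.

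Put $K(\pi)=\{w\in W\mid w\text{ satisfies }H(\pi)\}$. This set is nonempty. Lemma 2 gives:

(K1) $K(\pi)\subseteq K(\pi|D)$.

(K2) If $c$ is active in $\pi$, and $\phi_j$ holds throughout $K(\pi|C_j)$ for each side assumption $j$ of $c$, then $\chi_c$ holds throughout $K(\pi)$.

**Stamps.** Consider all directed simple cycles of length at least two on AG, and mark one edge in each. A *stamp* assigns a bit to each such cycle. Suppose that distinct agents $x$ and $y$ have stamps. We say that $x$ *answers* $y$ if, on every cycle containing the edge $y\to x$, their bits differ when that edge is marked and agree when it is not.

(S1) Given stamps for any other agents, $x$ has a stamp that answers all of them. This holds because a cycle has at most one edge into $x$.

(S2) Given stamps for any other agents, $y$ has a stamp that none of them answers. For each such agent $x$, choose the bit on the cycle $y\to x\to y$ so as to violate the condition.

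(S3) Under any assignment of stamps, the answering relation has no cycle. Otherwise it has a simple cycle, and the bit belonging to that cycle would change exactly once on the way round.

**Actions.** Identify $W$ with $\mathbb Z/|W|\mathbb Z$. An action of $x$ consists of a stamp, a number in $W$, and optionally a *record* $(\gamma,v)$. In a record, $\gamma\in\Gamma$ and $x\in E_\gamma$, and $v$ assigns stamps to $x$ and to its predecessors in the prefix of $\gamma$. We require that $v(x)$ is the stamp of the action, and that under $v$ the agent $x$ answers all its predecessors. There are finitely many actions.

A profile $\sigma$ determines a pattern $\pi_\sigma$. An agent $x$ with record $(\gamma,v)$ gets the label $\gamma$. A predecessor $y$ of $x$ belongs to $R(x)$ if either

- $y\notin E_\gamma$ and the stamp of $y$ is $v(y)$; or
- $y\in E_\gamma$ and the record of $y$ is $(\gamma,v')$, where $v'$ is the restriction of $v$ to $y$ and its predecessors.

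In both alternatives the stamp of $y$ is $v(y)$, so $x$ answers $y$. Hence (S3) gives (P1). In the second alternative, the conditions for a predecessor of $y$ to belong to $R(x)$ and to $R(y)$ coincide. This gives (P2). Note that $\pi_\sigma|D$ depends only on $\sigma|_D$.

**Outcomes.** The outcome of $\sigma$ is the sum of its numbers if that sum lies in $K(\pi_\sigma)$. Otherwise it is a fixed element of $K(\pi_\sigma)$.

We claim that, for $C\ne\mathrm{AG}$,
$$\{\text{outcomes of profiles agreeing with }\sigma\text{ on }C\}=K(\pi_\sigma|C).\tag{2}$$
The inclusion from left to right follows from (K1). For the converse, let the agents outside $C$ play without records, and with stamps that no member of $C$ answers. This is possible by (S2). The resulting pattern is $\pi_\sigma|C$. One agent outside $C$ can then adjust its number to produce any element of $K(\pi_\sigma|C)$.

**The literals are true.** Fix $\gamma=(\ell,t)\in\Gamma$. For each $x\in E_\gamma$, Eve chooses a stamp answering the stamps already played, using (S1). She adds the record $(\gamma,v)$, where $v$ lists these stamps and the new one. In every play $\sigma$ of this strategy, $R(x)$ contains all predecessors of $x$ for each $x\in E_\gamma$. So every clause of $\gamma$ is active in $\pi_\sigma$.

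Let $c$ be a clause of $\gamma$ whose body $\sigma$ passes, and let $\sigma'$ agree with $\sigma$ on $C_c$. Then $c$ is active in $\pi_{\sigma'}$. For each side assumption $j$, the profile $\sigma'$ passes $j$, because $C_j\subseteq C_c$. By (2), $\phi_j$ holds throughout $K(\pi_{\sigma'}|C_j)$. By (K2), the outcome of $\sigma'$ satisfies $\chi_c$.

If the body has a member with coalition AG, then $C_c=\mathrm{AG}$ and $\sigma'=\sigma$. So the outcome of $\sigma'$ satisfies the antecedent of $\chi_c$ in any case, and hence it satisfies $\phi_c$. Thus $\sigma$ passes $[C_c]\phi_c$. By Lemma 1(a), $\ell$ is true at $s$. ∎

## 5 Completeness of the nested logics

**Definition 7 (An axiomatic system for $\Phi_\Lambda$).** The axioms are the propositional tautologies in $\Phi_\Lambda$. The inference rules are:

- $\mathsf R_1$: from $\phi$ and $\phi\to\psi$, infer $\psi$.
- $\mathsf R_2$: from the premises of a chain for a pattern over $\Gamma$, infer $\neg\bigwedge_{\gamma\in\Gamma}\widehat\gamma$.

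Being an instance of $\mathsf R_2$ is a purely syntactic condition.

**Example 3.** Let $\mathrm{AG}=\{a,b\}$. Let $\gamma_1$ and $\gamma_2$ be the cases $\infty$ of $\forall a\exists b\,[ab]p$ and $\exists a\forall b\,[ab]\neg p$. Label $b$ with $\gamma_1$ and $a$ with $\gamma_2$, and put $R(b)=\{a\}$ and $R(a)=\emptyset$. Both clauses are active, so $\mathsf R_2$ refutes $\widehat\gamma_1\wedge\widehat\gamma_2$.

If the second literal is $\forall b\exists a\,[ab]\neg p$ instead, activating both clauses would require a cycle. Indeed, the game of matching pennies satisfies both literals.

**Theorem 2 (Soundness).** *Every derivable formula is valid.*

*Proof.* Only $\mathsf R_2$ needs an argument. Suppose that the premises of a chain for $\pi$ are valid, and that all $\widehat\gamma$ with $\gamma\in\Gamma$ are true at some state. Choose strategies $e_\gamma$ by Lemma 1(b), and fix a default action for each agent.

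We define a profile $\sigma$ by recursion along the acyclic relation in (P1). An unlabelled agent plays its default action. Let $x$ have label $\gamma$. Let $v_x$ be the partial play of $e_\gamma$, ending with the move of $x$, in which Adam plays $\sigma(z)$ for $z\in R(x)$ and the default action for other $z$. Put $\sigma(x)=v_x(x)$.

Then $v_x$ agrees with $\sigma$ on $R(x)$. For universal agents this holds by definition. For $y\in R(x)\cap E_\gamma$, condition (P2) makes $v_y$ an initial segment of $v_x$.

We show by induction on $q$ that $\sigma$ passes $[D_q]\chi_{c_q}$. Write $c=c_q$, let $\gamma$ be its case, and let $\sigma'$ agree with $\sigma$ on $D_q$.

First, $\sigma'$ agrees on $C_c$ with a play of $e_\gamma$. If $C_c\cap E_\gamma=\emptyset$, let Adam copy $\sigma'$ throughout. Otherwise let $x$ be the last member of $C_c\cap E_\gamma$. As $c$ is active in $\pi|D_q$, the members of $C_c$ up to $x$ lie in $D_q\cap(R(x)\cup\{x\})$. So $v_x$ agrees with $\sigma'$ on them, and we continue $v_x$ by letting Adam copy $\sigma'$. In both situations it follows that $\sigma'$ satisfies $c$.

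Second, let $j$ be a side assumption of $c$. A profile that agrees with $\sigma'$ on $C_j$ agrees with $\sigma$ on $D_q\cap C_j$. By the inductive hypothesis, its outcome satisfies the antecedent of the premise for $q$ and $j$. So it satisfies $\phi_j$. Thus $\sigma'$ passes all side assumptions, and by Fact 1 its outcome satisfies $\chi_c$. This completes the induction.

The outcome of $\sigma$ therefore satisfies every head in the chain. This contradicts the last premise. ∎

### 5.1 Standard disjunctions and a normal form lemma

A *standard disjunction* is a formula
$$\mathsf{SD}=\delta\vee\neg\ell_1\vee\dots\vee\neg\ell_p,$$
where $\delta$ is a disjunction of propositional literals and the $\ell_q$ are modal literals. A *selection* for SD is a set $\Gamma=\{\gamma_1,\dots,\gamma_p\}$ in which $\gamma_q$ is a case of $\ell_q$.

**Lemma 3 (Normal form).** *Every formula is tautologically equivalent to a conjunction of standard disjunctions of no greater modal depth.*

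*Proof.* Take a conjunctive normal form, treating the outermost modal subformulas as atoms. ∎

### 5.2 Downward validity lemma

The *validity-reduction condition* of SD is that one of the following holds:

(a) $\delta$ is a tautology;

(b) for every selection $\Gamma$, some chain for a pattern over $\Gamma$ has only valid premises.

**Lemma 4 (Downward validity).** *If SD is valid, its validity-reduction condition holds.*

*Proof.* Suppose the condition fails. Choose a set $V$ of atoms that falsifies $\delta$, and a selection $\Gamma$ that violates (b). By Lemma 2(c), every $H(\pi)$ is satisfiable. Theorem 1 gives a state at which SD is false. ∎

### 5.3 Upward derivability lemma

The *derivability-reduction condition* is obtained by replacing "valid" with "derivable" in (b).

**Lemma 5 (Upward derivability).** *If the derivability-reduction condition of SD holds, then SD is derivable.*

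*Proof.* Under (a), SD is a tautology. Under (b), $\mathsf R_2$ gives $\neg\bigwedge_{\gamma\in\Gamma}\widehat\gamma$ for every selection $\Gamma$. Together with the tautologies (1), this gives $\neg(\ell_1\wedge\dots\wedge\ell_p)$, and hence SD. ∎

### 5.4 Completeness by induction

**Theorem 3 (Completeness and finite models).** *Every valid formula of $\Phi_\Lambda$ is derivable. Every formula that is not valid is false at a state of a finite model.*

*Proof.* We prove both statements by induction on the modal depth $d$. For $d=0$, a valid formula is a tautology, and any other formula is false in a one-state model. Let $d>0$. By Lemma 3, it suffices to consider a standard disjunction SD of depth at most $d$. All arguments, and hence all premises of chains, have depth less than $d$.

If the validity-reduction condition holds, the inductive hypothesis gives the derivability-reduction condition. Then SD is derivable by Lemma 5, and valid by Theorem 2.

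If the condition fails, the proof of Lemma 4 gives a countermodel. By the inductive hypothesis and the last sentence of Theorem 1, it can be chosen finite. ∎

This proves items 1 and 2 of Theorem A.

## 6 Complexity and finite axiomatization

### 6.1 Complexity

**Theorem 4.** *Satisfiability of formulas built from nested operators is in PSPACE, even if AG is part of the input. For each fixed AG and each set $\Lambda$ of nested operators in which $\Box$ is definable, it is PSPACE-hard.*

*Proof.* A conjunction of modal literals and consistent propositional literals is satisfiable if and only if there is a choice $\Gamma$ of one case for each modal literal such that every $H(\pi)$ is satisfiable. One direction is Theorem 1. The other follows from (1), Lemma 2(c) and Theorem 2.

We use a recursive procedure that tests a Boolean combination of subformulas of the input. It enumerates the truth assignments to the atoms and outermost modal subformulas that make the combination true. For each assignment, it enumerates the choices $\Gamma$. For each $\Gamma$, it enumerates the patterns $\pi$, computes $\mathrm{Cl}(\pi)$, and tests $H(\pi)$ recursively. Each of these objects has polynomial size.

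To compute $\mathrm{Cl}(\pi|D)$, start from the empty set and add clauses as in Definition 6 until nothing changes. Testing a side assumption $j$ requires the set $\mathrm{Cl}(\pi|(D\cap C_j))$ and one satisfiability test of lower modal depth. If $D\subseteq C_j$, use the set currently being computed. Otherwise $D\cap C_j$ is a proper subset of $D$, and its closure is computed by a recursive call. This gives the right set, because the definition for $D$ refers only to subsets of $D$.

At each modal depth, at most $|\mathrm{AG}|+1$ closure computations are open at once. Every formula passed to a satisfiability test is a conjunction of distinct heads and at most one negated argument. These are built from subformulas of the original input, so one polynomial bounds their size at all depths. The procedure therefore runs in polynomial space.

For hardness, the outcome relation of a game model is a serial Kripke relation. Conversely, every serial relation arises in this way, by letting one agent choose the successor. So the $\Box$-fragment is the modal logic KD, whose satisfiability problem is PSPACE-hard [Lad77]. ∎

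This proves item 3 of Theorem A.

### 6.2 Finite axiomatization

The set $\Gamma$ in $\mathsf R_2$ can be arbitrarily large. Its size can be bounded if the language can summarize consequences that hold for all profiles. The *universal operator* for a coalition $D$ is the nested operator
$$\forall\mathrm{AG}\,\Big(\bigwedge_{C\subseteq D,\ C\neq\mathrm{AG}}[C]\kappa_C\to[D]\chi\Big).$$
Its list has one assumption for each such $C$, followed by one goal.

**Theorem 5.** *Let $\Lambda$ be a finite set of nested operators that contains the universal operators. There is a number $N$ such that the system remains complete when $\mathsf R_2$ is restricted to $|\Gamma|\le N$. The restricted rule consists of the instances of finitely many rule schemes.*

*Proof.* The last sentence holds because chains have no repetitions.

Let $n=|\mathrm{AG}|$, and let $k$ bound the number of tests in a specification. A case has at most $k$ clauses. Its formula is, up to double negations, a conjunction of at most $k+1$ modal literals. Put
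$$N=n(k+1)+2^n(nk+1)+k+3 .$$
We repeat the induction of Theorem 3. Assume that the restricted system is complete below depth $d$. The proofs of Lemmas 4 and 5 then give:

($\dagger$) Every unsatisfiable conjunction of at most $N$ modal literals of depth at most $d$ is refutable in the restricted system.

It suffices to refute $\bigwedge_{\gamma\in\Gamma}\widehat\gamma$, of depth at most $d$, whenever some $H(\pi)$ is unsatisfiable. Take the canonical chain for $\pi$. Let $\Gamma_0$ be the set of labels of $\pi$, so $|\Gamma_0|\le n$.

Suppose that a clause $c$ in the chain belongs to a case $\gamma\notin\Gamma_0$. Since $c$ is active, $C_c\cap E_\gamma=\emptyset$. By Lemma 1(b), wherever $\widehat\gamma$ is true, *every* profile satisfies $c$.

Among the pairs with a given coalition $D$, at most $nk$ come from $\Gamma_0$. The others form at most $nk+1$ runs of consecutive pairs. Fix such a run $(c_1,D),\dots,(c_r,D)$. Put $\kappa_C=H(\pi|C)$ for $C\subsetneq D$. Let $\kappa_D$ be the conjunction of the heads of the pairs with coalition $D$ that precede the run. Let $u_q$ be the universal operator for $D$ applied to these assumptions and to the goal $\chi_{c_1}\wedge\dots\wedge\chi_{c_q}$.

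The formula $u_0$ is valid. So is $u_{q-1}\wedge\widehat\gamma\to u_q$, where $\gamma$ is the case of $c_q$. To see this, assume the antecedent. Let $\sigma$ pass the assumptions of $u_q$, and let $\sigma'$ agree with $\sigma$ on $D$. By ($*$) and $u_{q-1}$, the profile $\sigma'$ passes every side assumption of $c_q$. It satisfies $c_q$, so Fact 1 gives $\chi_{c_q}$ at its outcome.

Each of these valid formulas involves at most $k+3$ modal literals, so it is derivable by ($\dagger$). Hence $\bigwedge_{\gamma\in\Gamma}\widehat\gamma$ provably implies $u_r$, for every run.

Finally, the formulas $u_r$ of all runs and the formulas of the cases in $\Gamma_0$ are jointly unsatisfiable. Suppose they all hold at some state, and build $\sigma$ as in Theorem 2. This uses only the cases in $\Gamma_0$. By induction along the chain, $\sigma$ passes $[D]\chi_c$ for every pair $(c,D)$. For clauses from $\Gamma_0$, the argument is that of Theorem 2. For a run, it follows from $u_r$. So the outcome of $\sigma$ satisfies $H(\pi)$, which is impossible. This conjunction has at most $N$ literals, so ($\dagger$) refutes it. ∎

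This proves item 4 of Theorem A.

## 7 Undecidability of the non-nested logics

**Definition 8 (Schemes).** A *scheme* is a list $(o_1,S_1),\dots,(o_k,S_k)$ as in Definition 1, except that the $S_i$ are subsets of a finite set of *roles*. Nestedness is defined as before.

To obtain an *instance*, assign pairwise disjoint, possibly empty, coalitions to the roles. Replace each $S_i$ by the union of the coalitions of its roles, and choose any prefix.

For example, the operators of types $\alpha$ and $\beta$ are instances of the scheme $(\forall,\{r\}),(\exists,\{r,r'\})$.

We use the following known result. Interpret modal formulas with boxes $\Box_1,\Box_2,\Box_3$ on products $W_1\times W_2\times W_3$ of nonempty sets, where $\Box_x$ quantifies over the $x$-th coordinate and keeps the others fixed. Satisfiability for this logic, $\mathsf{S5}^3$, is undecidable ([Mad80]; see [GKWZ03, Chapter 8] for the modal formulation).

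**Theorem 6.** *Let $|\mathrm{AG}|\ge3$, and let $\Lambda$ be a finite set of operators containing all instances of a scheme that is not nested. Then satisfiability for $\Phi_\Lambda$ is undecidable, already at modal depth one, and some satisfiable formula has no finite model.*

*Proof.* There are $j<i$ with $o_j\ne o_i$, a role $r\in S_j\cap S_i$ and a role $r'\in S_j\setminus S_i$. We first show that, for all coalitions $D\subseteq C$, the statement
$$I_{C,D}(\phi,\psi)=\forall\mathrm{AG}\,([C]\phi\to[D]\psi)$$
is expressible. Assign $D$ to $r$, assign $C\setminus D$ to $r'$, and assign $\emptyset$ to all other roles. Put $\phi$ in place $j$ and $\psi$ in place $i$.

- If $j$ is an assumption, use a universal prefix and put $\top$ in the other places. This gives $I_{C,D}(\phi,\psi)$.
- If $j$ is a goal, then $i$ is an assumption, so $i<k$. Use an existential prefix, put $\bot$ in place $k$, and put $\top$ elsewhere. This gives $\exists\mathrm{AG}\,([C]\phi\wedge\neg[D]\psi)$, the negation of $I_{C,D}(\phi,\psi)$.

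In particular, $\Box\psi$ is expressible as $I_{\emptyset,\emptyset}(\top,\psi)$.

Fix distinct agents $a_1,a_2,a_3$. Given an $\mathsf{S5}^3$-formula $\theta$, take an atom $q_\eta$ for each subformula $\eta$. Let $\theta^*$ be the conjunction of:

- $\neg\Box\neg q_\theta$;
- $\Box(q_{\neg\eta}\leftrightarrow\neg q_\eta)$ and $\Box(q_{\eta\wedge\eta'}\leftrightarrow(q_\eta\wedge q_{\eta'}))$, for all subformulas of these forms;
- $I_{\mathrm{AG},C}(q_{\Box_x\eta},q_\eta)$ and $I_{C,C}(q_\eta,q_{\Box_x\eta})$, for each subformula $\Box_x\eta$, where $C=\mathrm{AG}\setminus\{a_x\}$.

Suppose that $\theta^*$ holds at a state. By the last group of conjuncts, the outcome of a profile satisfies $q_{\Box_x\eta}$ if and only if the profile passes $[\mathrm{AG}\setminus\{a_x\}]q_\eta$. Choose a profile whose outcome satisfies $q_\theta$, and freeze the actions of all agents other than $a_1,a_2,a_3$.

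Let $W_x$ be the action set of $a_x$. Make an atom $p$ true at a triple when $q_p$ holds at its outcome. By induction, a subformula $\eta$ holds at a triple exactly when $q_\eta$ holds at its outcome. So $\theta$ is satisfiable.

Conversely, take a product model of $\theta$. At a new state, give $a_x$ the action set $W_x$, and give every other agent one action. Let each triple lead to a looping state at which $q_\eta$ is true exactly when $\eta$ holds at the triple. Then $\theta^*$ holds at the new state. This proves undecidability.

The semantics is first-order definable over two-sorted structures of states and actions. So the unsatisfiable formulas are recursively enumerable. The formulas with a finite model are also recursively enumerable. If every satisfiable formula had a finite model, satisfiability would be decidable. ∎

*Proof of Theorem B.* A finite set of schemes has finitely many instances. If some scheme is not nested, apply Theorem 6.

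If all schemes are nested, so are their instances. To define $\Box\phi$, assign $\emptyset$ to all roles of some scheme, put $\phi$ in the last place, and put $\top$ elsewhere. Now apply Theorem 4. ∎

Three agents are necessary for undecidability.

**Proposition 1.** *If $|\mathrm{AG}|\le2$, satisfiability is decidable for the language of all conditional operators.*

*Proof.* With one agent, every operator is nested. Let $\mathrm{AG}=\{a,b\}$, and argue by induction on modal depth. It suffices to decide conjunctions of modal literals. By the inductive hypothesis, we can compute the set $W$ of satisfiable truth assignments to their arguments.

Give each argument $\phi$ a binary predicate $P_\phi$. Translate the tests $[ab]\phi$, $[a]\phi$, $[b]\phi$ and $[\emptyset]\phi$ as
$$P_\phi(x,y),\qquad\forall y\,P_\phi(x,y),\qquad\forall x\,P_\phi(x,y),\qquad\forall x\forall y\,P_\phi(x,y).$$
Translate prefixes by quantifiers over $x$ and $y$. Add a sentence saying that, at every pair, the predicates form an assignment in $W$.

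A model of the resulting sentence gives a game at a new state, with outcomes chosen as states realizing the assignments in $W$. Conversely, a game gives a model whose domain is the set of profiles, with $x$ read through the action of $a$ and $y$ through the action of $b$. The sentence has two variables, so its satisfiability is decidable [Mor75]. ∎

## 8 Concluding remarks

For nested operators, completeness, finite models and the PSPACE bound hold however often quantifiers and conditions alternate. With three or more agents, the instances of any non-nested scheme already give an undecidable logic.

Theorem B classifies schemes, with all prefixes and coalitions available. It does not classify individual operators. A non-nested operator with one fixed prefix can be harmless: $\exists a\exists b\,([ab]p\to[a]q)$ is equivalent to $\neg\Box p\vee\exists a\,[a]q$. We have not determined which finite sets of nested operators are finitely axiomatizable without the universal operators. We have also not treated long-term goals, or models in which the agents' choices are not independent.
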